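\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
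\renewcommand{\epsilon}{\varepsilon}

\title{The Minimax Separation for Robust Matching with Distance Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distance profile matching pairs the points of two clouds using only the distances within each cloud. For samples of size $n$ from two sub-Gaussian mixtures in $\R^d$, Hur and Khoo showed that it recovers the shared components once the separation of the profiles exceeds an outlier term, a sampling term, and the noise level times $\sqrt{d + \log n}$. We determine the optimal separation up to an absolute constant. If the components have weight at least $w \gtrsim (\log n)/n$, the noise factor is $\sqrt{\log n} + (d \log n/(nw))^{1/4}$, and the sampling term depends on neither the dimension nor the number of components. The upper bound combines a dimension-free convergence theorem for distance profiles with a denoising procedure that needs no separation between centers. A polynomial-time version is optimal when $1/w \lesssim \log n$. Matching lower bounds hold for all procedures based on the two distance matrices. We also show that $\sqrt{d}$ cannot be avoided if either the denoising step or the weight condition is dropped.
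\end{abstract}

\section{Introduction}
\label{sec:intro}

Two scans of a shape, or two embeddings of a vocabulary, seldom come in the same coordinates, and each may contain parts that the other lacks. A method for matching them should therefore be invariant to isometries and tolerate outliers. The distance profile of a point, which is the distribution of its distances to the rest of its cloud, is a simple invariant for this purpose. M\'emoli \cite{memoli} used it to bound the Gromov-Wasserstein distance from below, and it has since become a tool for inference in metric spaces \cite{dubey}.

Hur and Khoo \cite{hk} analyzed the rule that sends each point of one cloud to the point of the other with the nearest profile. In their model, the clouds are sampled from two sub-Gaussian mixtures in $\R^d$ that agree except for outlier components of total mass $\epsilon$. Let $\Gamma$ be the noise level, $R$ the diameter of the set of centers, and $\Delta$ the separation between the profiles of the centers. For $n$ points and $t$ components per cloud, their main theorem states that all points of the shared components are matched correctly with probability $1 - \delta$ if
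\begin{equation}
\label{eq:intro_old}
\Delta - R\epsilon \gtrsim R \sqrt{\frac{\log(t/\delta)}{n}} + \Gamma \sqrt{d + \log(n/\delta)}.
\end{equation}
The term $\Gamma\sqrt{d}$ is the radius of a component, and it does not shrink as more data are collected.

Smaller separations are known to suffice in related problems. When the clouds share a coordinate system, feature matching is possible at the scale $\sqrt{\log n} + (d \log n)^{1/4}$ \cite{collier,galstyan}. For clustering a single mixture, the dependence on $d$ improves further with the sizes of the clusters \cite{royer,gv,ndaoud,chenyang21,egv,chenyang26}, and the noise term that we obtain has the form of the exact recovery threshold in that literature. Those clustering results assume that all centers are well separated. In the present model, outlier centers may be arbitrarily close to each other and, in the first cloud, to the shared centers. Work on matching under an unknown rotation \cite{wwxy,nsx} treats Gaussian latent points with a planted bijection, while \cite{gong} estimates the value of the Gromov-Wasserstein distance under contamination. Recently, \cite{hkw} introduced higher-order profiles and studied their metric and optimization properties. To our knowledge, \eqref{eq:intro_old} has remained the best guarantee in the mixture model, and no lower bound has been given.

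This paper finds the optimal condition. If all components have weight at least $w \gtrsim \log(n/\delta)/n$, we show that \eqref{eq:intro_old} can be replaced by
\begin{equation}
\label{eq:intro_new}
\Delta - R\epsilon \gtrsim R \sqrt{\frac{\log(1/\delta)}{n}} + \Gamma \left(\sqrt{\log(n/\delta)} + \Big(\frac{d \log(n/\delta)}{nw}\Big)^{1/4}\right),
\end{equation}
and that every term is necessary. For instance, with constant $w$ and $d \le n$, the dimension disappears from the condition. We keep the matching rule of \cite{hk} but apply it to denoised distances. The denoiser that attains \eqref{eq:intro_new} for all $w$ takes exponential time. A polynomial-time version attains it when $1/w \lesssim \log(n/\delta)$, and another reduces the power of $d$ from $1/2$ to $1/4$ for every admissible $w$.

\paragraph{Organization} Section \ref{sec:foundations} describes the model and bounds the sampling error of profiles. Section \ref{sec:main} gives the algorithms, the main result (Theorem \ref{thm:main}), and the lower bound (Theorem \ref{thm:lower}). Section \ref{sec:examples} shows why denoising and the weight condition are needed. Appendix \ref{sec:proofs} contains the proofs, Appendix \ref{sec:lemmas} two auxiliary lemmas, and Appendix \ref{sec:extensions} two extensions.

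\paragraph{Notation} We write $[k] = \{1, \ldots, k\}$, $\|\cdot\|$ for the Euclidean norm, $\vee$ and $\wedge$ for maximum and minimum, $\delta_z$ for a point mass, and $W_1$ for the Wasserstein-1 distance. A random vector $X$ has variance proxy $\sigma^2$ if $\E e^{\ip{u}{X - \E X}} \le e^{\sigma^2 \|u\|^2/2}$ for all $u$; its coordinates need not be independent. The letters $C, c$ denote positive absolute constants that may change from line to line. Throughout,
\begin{equation*}
\psi(x, y) := \sqrt{x} + (dx/y)^{1/4}.
\end{equation*}

\section{Foundations: The Mixture Model and Convergence of Profiles}
\label{sec:foundations}

\subsection{Background: Partial Matching of Mixtures}

\begin{definition}
Let $\mu$ be a Borel probability measure on a separable metric space $(\cX, d_\cX)$. The distance profile $\mu_x$ of $\mu$ at $x \in \cX$ is the law of $d_\cX(x, X)$ for $X \sim \mu$.
\end{definition}

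We work in the model of \cite[Assumption 1]{hk}.

\begin{assumption}
\label{a:mixture}
The measures $\mu = \sum_{k=1}^t p_k \mu_k$ and $\nu = \sum_{k=1}^s q_k \nu_k$ are mixtures on $\R^d$, with $s \ge 2$. The components $\mu_k$ and $\nu_k$ have means $\theta_k$ and $\eta_k$ and variance proxy $\Gamma^2 > 0$. For some $1 \le K \le t \wedge s$, we have $p_k = q_k$ and $\mu_k = \nu_k$ for all $k \in [K]$.
\end{assumption}

Let $X_1, \ldots, X_n \sim \mu$ and $Y_1, \ldots, Y_m \sim \nu$ be independent, with hidden component labels $t(i)$ and $s(j)$. Only the two matrices $(\|X_i - X_\ell\|)$ and $(\|Y_j - Y_\ell\|)$ are observed, so either cloud may be moved by an unknown isometry. We call a map $\pi \colon [n] \to [m]$ \emph{correct} if $s(\pi(i)) = t(i)$ for every $i$ with $t(i) \in [K]$.

Let $R$ be the diameter of the set of all centers $\theta_k, \eta_k$, and let $\epsilon = 1 - \sum_{k \le K} p_k$. The profiles of the centers and their separation are
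\begin{equation*}
P_\alpha = \sum_{k=1}^t p_k \delta_{\|\theta_\alpha - \theta_k\|}, \qquad
Q_\beta = \sum_{k=1}^s q_k \delta_{\|\eta_\beta - \eta_k\|}, \qquad
\Delta = \min_{\alpha \in [K], \; \beta \in [s] \setminus \{\alpha\}} W_1(P_\alpha, Q_\beta).
\end{equation*}
In this notation, the hypothesis of \cite[Theorem 3]{hk} is
\begin{equation}
\label{eq:hk}
\Delta - R\epsilon \ge 8R \sqrt{\frac{\log(4K(t+s-2)/\delta)}{2(n \wedge m)}} \; \vee \; 32\Gamma \sqrt{2d + \log\frac{4(n \vee m)^2}{\delta}}.
\end{equation}

\begin{remark}
\label{rmk:weights}
That theorem implicitly needs the shared components to appear in the second sample. For example, let $m = n$, and let $\mu = \nu$ consist of two point masses with weights $1 - 1/n$ and $1/n$. Then \eqref{eq:hk} holds for large $n$ and small $\Gamma$. With probability tending to $(1 - e^{-1})e^{-1}$, however, the light component appears only in the first sample, and no correct map exists. Some lower bound on the shared weights is thus unavoidable.
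\end{remark}

\subsection{Sample Complexity: A Dimension-Free Bound}

The sampling term comes from estimating all profiles simultaneously. For a subset of $\R^d$ of unit diameter, \cite[Theorem 1]{hk} bounds the largest error by $C\sqrt{(d+1)/n}$ in expectation. A union bound over the centers gives the logarithm in \eqref{eq:hk} instead. Both factors can be removed by using the following property.

\begin{definition}
A metric space $(\cX, d_\cX)$ has negative type if there is a map $\phi$ from $\cX$ to a Hilbert space such that $d_\cX(x, y) = \|\phi(x) - \phi(y)\|^2$ for all $x, y$.
\end{definition}

Every subset of a Euclidean space has negative type \cite{schoenberg}.

\begin{theorem}
\label{thm:uniform}
Let $(\cX, d_\cX)$ be a separable metric space of negative type with diameter at most $R$. Let $\hat\mu$ be the empirical measure of $n$ independent draws from a Borel probability measure $\mu$ on $\cX$, and let $Z = \sup_{x \in \cX} W_1(\mu_x, \hat\mu_x)$. Then $\E Z \le CR/\sqrt{n}$. Moreover, for $\delta \in (0, 1/2)$, we have $Z \le CR\sqrt{\log(1/\delta)/n}$ with probability at least $1 - \delta$.
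\end{theorem}

The proof adapts Boedihardjo's argument for the max-sliced Wasserstein distance \cite{boedihardjo}, which separates the choice of a Lipschitz test function from the choice of a direction in Hilbert space. Here $\phi(x)$ serves as the direction.

\begin{remark}
The theorem fails for general metrics. Let $\cX$ consist of the elements and the subsets of $[2n]$. Put each subset at distance $1$ from its elements, and all other distinct pairs at distance $2$. If $\mu$ is uniform on $[2n]$ and $x$ is the set of sampled elements, then $W_1(\mu_x, \hat\mu_x) \ge 1/2$.
\end{remark}

\paragraph{Summary and Insights} Suppose that we could replace each observed distance by the distance between the corresponding centers. Theorem \ref{thm:uniform} would then give all profiles within $O(R/\sqrt{n})$. It remains to estimate these distances uniformly, which we do without recovering the clusters.

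\section{Denoised Profile Matching and Its Theoretical Guarantees}
\label{sec:main}

\subsection{Matching and Denoising Algorithms}

\subsubsection{Matching from Estimated Distances}

Algorithm \ref{alg:match} is the rule of \cite{hk}, written for arbitrary estimates of the distances.

\begin{algorithm}[ht]
\caption{Distance Profile Matching}
\label{alg:match}
\begin{algorithmic}[1]
\REQUIRE Nonnegative matrices $(\hat r_{i\ell})_{i, \ell \in [n]}$ and $(\hat r'_{j\ell})_{j, \ell \in [m]}$.
\STATE Compute $W(i, j) = W_1\big(\frac1n \sum_{\ell} \delta_{\hat r_{i\ell}}, \frac1m \sum_{\ell} \delta_{\hat r'_{j\ell}}\big)$ for all $i, j$.
\RETURN $\pi$, where $\pi(i) \in \argmin_{j \in [m]} W(i, j)$.
\end{algorithmic}
\end{algorithm}

\subsubsection{Denoising by Neighborhood Averaging}

The clouds are denoised separately, so consider $\X = (X_1, \ldots, X_n) \in \R^{d \times n}$. If $a, b \in \R^n$ each sum to zero, then
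\begin{equation*}
\ip{\X a}{\X b} = -\frac12 \sum_{k, l} a_k b_l \|X_k - X_l\|^2.
\end{equation*}
All scores and estimates below use only such inner products, and hence only the observed distances.

Fix an integer $2 \le N \le n/4$. A \emph{block} is a subset of $[n]$ of size $N$. For blocks $S$ and $T$, let $a_{S,T} = (1_S - 1_T)/N$, so that $\X a_{S,T}$ is the difference of their means. A \emph{score} on $I \subset [n]$ is a symmetric function $\lambda(i, j)$ of distinct $i, j \in I$. The nearest neighbors of $i$ are the indices in $I \setminus \{i\}$ with the smallest scores. For a finite set $\cU \subset \R^d$, define the seminorm
\begin{equation*}
|x|_{\cU} = \max_{y \in \cU \setminus \{0\}} \frac{|\ip{x}{y}|}{\|y\|},
\end{equation*}
where an empty maximum is zero. Ties are broken by fixed rules, so that every object attached to an index set $I$ is a function of $(X_k)_{k \in I}$ alone.

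\paragraph{Pair Score} For $I, J \subset [n]$, let
\begin{equation*}
\cU_0(J) = \{X_k - X_l : k, l \in J\}, \qquad \lambda_0^I(i, j) = |X_i - X_j|_{\cU_0(I \setminus \{i, j\})}.
\end{equation*}
The pair score is $\lambda_0^{[n]}$. If $k', k''$ are the two nearest neighbors of $k$ under $\lambda_0^I$, we estimate the squared norm of the noise in $X_k$ by $\gamma_k^I = \ip{X_k - X_{k'}}{X_k - X_{k''}}$. This score and this estimator are due to \cite{pecok,royer}; see \cite{landa} for another correction of distances under heteroskedastic noise. On the space $Z_I$ of vectors that are supported on $I$ and sum to zero, define a corrected quadratic form, and from it a distance estimate for blocks $S, T \subset I$:
\begin{equation*}
\Phi^I(a) = \|\X a\|^2 - \sum_{k \in I} a_k^2 \gamma_k^I, \qquad D^I(S, T) = \sqrt{\Phi^I(a_{S,T}) \vee 0}.
\end{equation*}

\paragraph{Spectral Score} The second score is a leave-two-out form of spectral projection \cite{vw}. For $J = [n] \setminus \{i, j\}$, let $V_J \subset Z_J$ be spanned by orthonormal eigenvectors for the $k_0 = \lfloor n/(4N) \rfloor$ largest eigenvalues of $\Phi^J$. Let $\Pi_J$ be the orthogonal projection onto $\X V_J$, and set
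\begin{equation*}
\lambda_{\mathrm{sp}}(i, j) = \|\Pi_J (X_i - X_j)\|.
\end{equation*}

\paragraph{Recursive Score} Differences of block means are less noisy than differences of points. There are too many of them to use all as test directions, so we select a short list with the help of a coarser score. For $h \ge 1$ and $J \subset [n]$, define a list $\cL_h(J)$ as follows. For each value $\tau$ taken by $\lambda_{h-1}^J$, let
\begin{equation*}
\cB_\tau = \{\text{blocks } S \subset J : \lambda_{h-1}^J(k, l) \le \tau \text{ for all distinct } k, l \in S\}.
\end{equation*}
If $\cB_\tau$ is nonempty, run a farthest-point traversal \cite{gonzalez} of length $M = n^{512} + 1$, with repetitions allowed. That is, take any $T_1 \in \cB_\tau$, and for $2 \le b \le M$ let $T_b$ maximize $\min_{b' < b} D^J(S, T_{b'})$ over $S \in \cB_\tau$. The list $\cL_h(J)$ collects the blocks obtained for all $\tau$. Now set
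\begin{equation*}
\cU_h(J) = \{\X a_{S,T} : S, T \in \cL_h(J)\}, \qquad \lambda_h^I(i, j) = |X_i - X_j|_{\cU_h(I \setminus \{i, j\})}.
\end{equation*}
The recursive score is $\lambda_H^{[n]}$ with $H = \lceil \log_2 N \rceil$.

With any of the three scores, we average over nearest neighbors, as in neighborhood smoothing for networks \cite{zlz}.

\begin{algorithm}[ht]
\caption{Distance Denoising}
\label{alg:denoise}
\begin{algorithmic}[1]
\REQUIRE The matrix $(\|X_i - X_\ell\|)_{i, \ell \in [n]}$ and a block size $N$.
\STATE Compute the pair, spectral, or recursive score.
\STATE For each $i$, let $S_i$ be the set of its $N$ nearest neighbors under this score.
\RETURN $\hat r_{i\ell} = D^{[n]}(S_i, S_\ell)$ for all $i, \ell \in [n]$.
\end{algorithmic}
\end{algorithm}

\subsubsection{Computational Complexity}

Algorithm \ref{alg:match} takes $O(n^3 \log n)$ operations when $m \le n$. Algorithm \ref{alg:denoise} takes $O(n^4)$ operations with the pair score. With the spectral score, it takes $O(n^6)$ operations and $O(n^2)$ eigendecompositions. The recursive score enumerates blocks and takes $n^{O(N)}$ operations; its purpose is to identify the statistical limit. We have not optimized exponents or constants.

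\subsection{Denoising Analysis: Uniform Accuracy without Separation}

\begin{theorem}
\label{thm:denoise}
Let $X_i = \vartheta_i + \xi_i$ for $i \in [n]$, where the $\xi_i$ are independent and centered with variance proxy $\Gamma^2$. Suppose that the $\vartheta_i \in \R^d$ are deterministic and that each value among them occurs at least $4N$ times, where $N \ge 2$. Let $\delta \in (0, 1/2)$ and $L = \log(n/\delta)$. With probability at least $1 - \delta$, the output of Algorithm \ref{alg:denoise} satisfies
\begin{equation*}
\max_{i, \ell \in [n]} \big|\hat r_{i\ell} - \|\vartheta_i - \vartheta_\ell\|\big| \le C\Gamma \cdot
\begin{cases}
\psi(L, 1) & \text{for the pair score}, \\
\psi(L + n/N, N) & \text{for the spectral score}, \\
\psi(L, N) & \text{for the recursive score}.
\end{cases}
\end{equation*}
\end{theorem}

The theorem places no upper or lower bound on the distances between centers. The last rate comes from a contraction. Suppose that a score locates centers within distance $\rho$. By Maurey's empirical method \cite{pisier}, the average center of any block that it accepts is within $\rho/32$ of an average of $512$ centers. A list of polynomial size therefore approximates every center to a small fraction of $\rho$, and testing against this list locates centers within $\rho/2$, up to the target error.

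\subsection{Partial Matching Analysis: An Improved Separation Condition}

\begin{theorem}
\label{thm:main}
There is an absolute constant $C_0$ with the following property. Suppose Assumption \ref{a:mixture} holds. Let $\delta \in (0, 1/2)$, $n_0 = n \wedge m$, and $L = \log((n \vee m)/\delta)$. Suppose that all weights $p_k, q_k$ are at least $w$, where $n_0 w \ge C_0 L$. Denoise the two clouds by Algorithm \ref{alg:denoise}, with block sizes $\lfloor nw/8 \rfloor$ and $\lfloor mw/8 \rfloor$, and apply Algorithm \ref{alg:match}. Then $\pi$ is correct with probability at least $1 - \delta$ provided that
\begin{equation}
\label{eq:main}
\Delta - R\epsilon \ge C_0 \left(R \sqrt{\frac{\log(1/\delta)}{n_0}} + \Gamma \kappa\right),
\end{equation}
where
\begin{equation*}
\kappa =
\begin{cases}
\psi(L, 1) & \text{for the pair score}, \\
\psi(L + 1/w, n_0 w) & \text{for the spectral score}, \\
\psi(L, n_0 w) & \text{for the recursive score}.
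\end{cases}
\end{equation*}
If Algorithm \ref{alg:match} is applied to the raw distances, the same holds with $\kappa = \sqrt{d + L}$, and only the shared weights need to be at least $w$.
\end{theorem}

The procedure uses $w$ but none of $\Gamma, R, \epsilon, \Delta, K, t, s, \delta$. Since $\psi(L, n_0 w) \le \psi(L, 1) \le 2\sqrt{d + L}$, the right side of \eqref{eq:main} for the pair and recursive scores never exceeds a constant times that of \eqref{eq:hk}. The noise term is of smaller order whenever $d/L \to \infty$. The last assertion shows that even for the original procedure, the number of components can be removed from \eqref{eq:hk}.

\subsection{Minimax Analysis: Optimality of the Condition}

In this subsection, $R$, $\epsilon$, and $\Delta$ denote bounds. Let $\cM$ be the class of pairs of mixtures satisfying Assumption \ref{a:mixture} with all weights at least $w$, diameter of the centers at most $R$, outlier mass at most $\epsilon$, and separation at least $\Delta$. An outlier mass below $w$ must be zero, so we take $\epsilon = 0$ or $\epsilon \ge w$. A \emph{procedure} is any randomized function of the two distance matrices with values in the maps $[n] \to [m]$. It may depend on all parameters of $\cM$.

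\begin{theorem}
\label{thm:lower}
Let $m = n$, $d \ge 2$, $\delta \in (0, 1/16]$, and $L = \log(n/\delta)$. Suppose that $CL/n \le w \le 1/4$, $\epsilon \in \{0\} \cup [w, 1/2]$, and $0 < \Delta \le R/2$. If
\begin{equation}
\label{eq:lower}
\Delta < \max\left\{R\epsilon, \; \frac{R}{4} \sqrt{\frac{\log(1/\delta)}{n}}, \; \frac{\Gamma}{40} \psi(L, nw)\right\},
\end{equation}
then every procedure is incorrect with probability greater than $\delta$ on some member of $\cM$.
\end{theorem}

A separation never exceeds $R$, so the relevant range is $\Gamma \psi(L, nw) \le R$. In this range, Theorems \ref{thm:main} and \ref{thm:lower} show that the smallest separation at which correct matching can be guaranteed is, up to absolute constants,
\begin{equation*}
R\epsilon + R \sqrt{\frac{\log(1/\delta)}{n}} + \Gamma \sqrt{L} + \Gamma \Big(\frac{dL}{nw}\Big)^{1/4}.
\end{equation*}
They also show that the coefficient $1$ of $R\epsilon$ in \eqref{eq:main} cannot be lowered.

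\section{Examples}
\label{sec:examples}

Our improvement of the noise term adds a denoising step and a lower bound on the outlier weights. The following examples, both with $\Gamma = 1$, show that neither can simply be omitted.

\subsection{Matching without Denoising}

Components with different spreads can imitate each other's raw profiles.

\begin{proposition}
\label{prop:raw}
Let $K = 1$, $v = (1, \ldots, 1)/\sqrt2 \in \R^d$, and
\begin{equation*}
\mu = \tfrac34 \mathcal{N}(0, I_d) + \tfrac14 \delta_0, \qquad \nu = \tfrac34 \mathcal{N}(0, I_d) + \tfrac14 \mathcal{N}(v, I_d/2).
\end{equation*}
Then $\Delta - R\epsilon = \sqrt{d/8}$. Let $m = n \to \infty$ and $d/\log n \to \infty$. With probability tending to one, Algorithm \ref{alg:match} on the raw distances matches every point of the shared component to an outlier, whereas after denoising with any of the three scores it is correct.
\end{proposition}

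\subsection{Outlier Components of Small Weight}

A large number of light outlier components can imitate the noise of a shared component.

\begin{proposition}
\label{prop:light}
Let $\mu_1$ be uniform on $\{-1, 1\}^d$, let $K = 1$, and let
\begin{equation*}
\mu = \tfrac34 \mu_1 + \tfrac14 \delta_0, \qquad \nu = \tfrac34 \mu_1 + \tfrac14 \sum_{x \in \{-1, 1\}^d} 2^{-d} \delta_x,
\end{equation*}
where each $\delta_x$ is a separate component. Then $\Delta - R\epsilon \ge \sqrt{d}/2$, but for all $n$ and $m$, every procedure is incorrect with probability at least $3/16$.
\end{proposition}

\section{Conclusion}

We have determined, up to absolute constants, the profile separation needed to match two contaminated sub-Gaussian mixtures from their distance matrices when the samples have equal size. The sampling term is free of the dimension and the number of components. The noise term has the order known from clustering, although the components need not be separated well enough to be clustered.

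Two questions remain. First, when $1/w \gg \log(n/\delta)$, our polynomial-time bounds can exceed the minimax rate. Low-degree lower bounds for clustering \cite{egv} suggest that some gap is inherent, but we have not proved this for matching. Second, our results are theoretical and the constants are large. It would be useful to find a faster form of the spectral score and to evaluate it on data.

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:uniform}}

\begin{proof}
Rescale so that $R = 1$, and translate $\phi$ so that it vanishes at some point. Then $\|\phi(x)\| \le 1$ for all $x$. Let $\cF$ be the set of $1$-Lipschitz functions on $[0, 1]$ that vanish at $0$. By continuity, the suprema below may be taken over countable dense subsets of $\cX$ and $\cF$. Kantorovich-Rubinstein duality and Gaussian symmetrization give
\begin{equation}
\label{eq:sym}
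\E Z \le \frac{\sqrt{2\pi}}{n} \, \E \sup_{x, f} A_{x,f}, \qquad A_{x,f} = \sum_{i=1}^n g_i f(d_\cX(x, X_i)).
\end{equation}
Here and below, variables $g$ with distinct subscripts are independent standard Gaussians, independent of the sample.

We first construct a Gaussian process on $\cF$ whose increments dominate the uniform norm. For $j \ge 1$, let $c_j(f) = (\lfloor 2^j f(k 2^{-j}) \rfloor)_{k=0}^{2^j}$. This sequence starts at $0$ and has steps in $\{-1, 0, 1\}$, so it takes at most $3^{2^j}$ values. Also, $c_j(f) = c_j(f')$ implies $\|f - f'\|_\infty \le 2^{1-j}$. Put $G_f = \sum_{j \ge 1} 2^{2-j} g_{j, c_j(f)}$. For $f \ne f'$, choose $j \ge 1$ with $2^{1-j} < \|f - f'\|_\infty \le 2^{2-j}$. Then $c_j(f) \ne c_j(f')$. This and the Gaussian maximal inequality give
\begin{equation*}
\E (G_f - G_{f'})^2 \ge \|f - f'\|_\infty^2, \qquad \E \sup_f G_f \le \sum_{j \ge 1} 2^{2-j} \sqrt{2^{j+1} \log 3} \le C.
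\end{equation*}

Now condition on the sample. Expanding $d_\cX(x, X_i) = \|\phi(x) - \phi(X_i)\|^2$, we obtain
\begin{equation*}
\begin{split}
& |f(d_\cX(x, X_i)) - f'(d_\cX(x', X_i))| \\
& \qquad \le \|f - f'\|_\infty + \big|\|\phi(x)\|^2 - \|\phi(x')\|^2\big| + 2 |\ip{\phi(x) - \phi(x')}{\phi(X_i)}|.
\end{split}
\end{equation*}
After squaring and summing over $i$, we see that each increment of $A$ has variance at most that of the corresponding increment of
\begin{equation*}
B_{x,f} = \sqrt3 \Big(\sqrt{n} \, G_f + \sqrt{n} \, g_0 \|\phi(x)\|^2 + 2 \sum_{i=1}^n g_i \ip{\phi(x)}{\phi(X_i)}\Big).
\end{equation*}
Since $\E \|\sum_i g_i \phi(X_i)\| \le \sqrt{n}$, the Sudakov-Fernique inequality \cite[Theorem 7.2.11]{vershynin} yields $\E \sup A \le \E \sup B \le C\sqrt{n}$. With \eqref{eq:sym}, this proves the first claim.

Changing one sample point changes $Z$ by at most $1/n$. By the bounded differences inequality, $Z \le \E Z + \sqrt{\log(1/\delta)/(2n)}$ with probability at least $1 - \delta$, which proves the second claim.
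\end{proof}

\subsection{Proof of Theorem \ref{thm:denoise}}

\begin{proof}
The algorithm commutes with scaling, so let $\Gamma = 1$. Let $\Theta$ and $\Xi$ have columns $\vartheta_i$ and $\xi_i$, and write
\begin{equation*}
r_{ij} = \|\vartheta_i - \vartheta_j\|, \qquad \bar\vartheta_S = \frac1N \sum_{k \in S} \vartheta_k, \qquad U(a) = \sum_{k \ne l} a_k a_l \ip{\xi_k}{\xi_l}.
\end{equation*}
Put $L' = L + n/N$, $\psi_1 = \psi(L, 1)$, $\psi_N = \psi(L, N)$, and $\psi_* = \psi(L', N)$. Note that $\psi_N \le \psi_1 \le N^{1/4} \psi_N$ and $\psi_N \le \psi_*$.

A \emph{class} is a maximal set of indices with the same center. There are at most $k_0$ classes, so the orthogonal projection $\Pi$ onto the span of the centers has rank at most $k_0$. Call $I \subset [n]$ \emph{large} if $|I| \ge n - 2H$. Since $H \le N$, a large set contains at least $2N$ members of every class.

\medskip\noindent\emph{Step 1: the good event.} With probability at least $1 - \delta$, all of the following hold.
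\begin{itemize}
\item[(E1)] $|\ip{\xi_i}{\vartheta_k - \vartheta_l}| \le C\sqrt{L} \, r_{kl}$ for all $i, k, l$, and $|\ip{\xi_i}{X_k - X_l}| \le C\sqrt{L} \, \|X_k - X_l\|$ for $i \notin \{k, l\}$.
\item[(E2)] $\|\xi_i\|^2 \le C(d + L)$ for all $i$, and $|\ip{\xi_i}{\xi_j}| \le C\psi_1^2$ for $i \ne j$.
\item[(E3)] $|\ip{\Theta a}{\Xi a}| \le C\sqrt{L} \, \|\Theta a\|$ and $|U(a)| \le C\psi_N^2$ for $a = a_{S,T}$ and all blocks $S, T$.
\item[(E4)] $\|\Pi \Xi a\|^2 \le CNL' \|a\|^2$ and $|U(a)| \le CN\psi_*^2 \|a\|^2$ for all $a \in \R^n$. Also, $\|\Pi_J \xi_i\| \le C\sqrt{L'}$ whenever $|J| = n - 2$ and $i \notin J$.
\item[(E5)] $|\xi_i|_{\cU_{H - \ell + 1}(J)} \le C\sqrt{\ell L}$ whenever $\ell \in [H]$, $|J| = n - 2\ell$, and $i \notin J$.
\end{itemize}
Each follows from Lemma \ref{lem:conc} and a union bound. Whenever a direction or projection is random, it is determined by points other than $X_i$, and we condition on them. For (E1) and (E2), take $u = CL$. For (E3), there are at most $n^{2N}$ vectors, each with $\|a\|^2 \le 2/N$, and we take $u = CNL$. For (E4), take $u = CL$; the first two bounds use part (c) of the lemma and $n + L \le NL'$, and the third uses $\operatorname{rank} \Pi_J \le k_0$. For (E5), each list has at most $n^2 M \le n^{515}$ blocks. There are thus at most $n^{2\ell + 1031}$ choices of $J$, $i$, and a direction, and $u = C\ell L$ makes the failure probability for this $\ell$ at most $2^{-\ell} \delta/5$.

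The rest of the proof is deterministic on this event. We will use that, by (E2),
\begin{equation}
\label{eq:noise_norm}
\|\Xi a\|^2 \le |U(a)| + C(d + L) \|a\|^2.
\end{equation}

\medskip\noindent\emph{Step 2: the pair score.} For a score $\lambda$ on a large set $I$, let $\tau(\lambda)$ be its largest value on a pair from the same class. Say that $\lambda$ has \emph{resolution} $\rho$ if $\lambda(i, j) \le \tau(\lambda)$ implies $r_{ij} \le \rho$. Each $i \in I$ shares its class with at least $2N - 1 \ge N$ other members of $I$. Hence, under a score of resolution $\rho$, each of its $N$ nearest neighbors $j$ satisfies $r_{ij} \le \rho$.

We claim that $\lambda_0^I$ has resolution $C\psi_1$ for every large $I$. By (E1), $\tau(\lambda_0^I) \le C\sqrt{L}$. Suppose that $\lambda_0^I(i, j) \le \tau(\lambda_0^I)$, and let $v = \vartheta_i - \vartheta_j$. Choose $k, l \in I \setminus \{i, j\}$ from the classes of $i$ and $j$, respectively. Then $y = X_k - X_l$ equals $v + \zeta$ with $\zeta = \xi_k - \xi_l$. By (E1), (E2), and the bound on the score,
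\begin{equation*}
|\ip{v}{y}| \le C\sqrt{L} \, \|y\|, \qquad |\ip{v}{\zeta}| \le C\sqrt{L} \, \|v\|, \qquad \|\zeta\| \le C\sqrt{d + L}.
\end{equation*}
Lemma \ref{lem:witness} with $e = 0$ gives $\|v\| \le C\psi_1$.

\medskip\noindent\emph{Step 3: distances between blocks.} Let $I$ be large. By Step 2, the neighbors $k', k''$ that define $\gamma_k^I$ satisfy $r_{kk'} \vee r_{kk''} \le C\psi_1$. Expanding the inner product and using (E1) and (E2), we get $|\gamma_k^I - \|\xi_k\|^2| \le C\psi_1^2$. Therefore, for all $a \in Z_I$,
\begin{equation}
\label{eq:form}
\big|\Phi^I(a) - \|\Theta a\|^2\big| \le 2 |\ip{\Theta a}{\Xi a}| + |U(a)| + C\psi_1^2 \|a\|^2.
\end{equation}
Take $a = a_{S,T}$ and $x = \|\Theta a\|$. By (E3) and $\psi_1^2/N \le \psi_N^2$, we have $|D^I(S, T)^2 - x^2| \le C\psi_N (x + \psi_N)$. If $x \le \psi_N$, then $D^I(S, T) \le C\psi_N$. Otherwise, divide by $D^I(S, T) + x \ge x$. In both cases,
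\begin{equation}
\label{eq:block}
\big|D^I(S, T) - \|\bar\vartheta_S - \bar\vartheta_T\|\big| \le C\psi_N \quad \text{for all blocks } S, T \subset I.
\end{equation}
If Algorithm \ref{alg:denoise} uses a score of resolution $\rho$, then $\|\bar\vartheta_{S_i} - \vartheta_i\| \le \rho$ for all $i$, and so
\begin{equation}
\label{eq:final}
\max_{i, \ell} |\hat r_{i\ell} - r_{i\ell}| \le 2\rho + C\psi_N.
\end{equation}
This settles the pair score. It remains to bound the resolution of the other two.

\medskip\noindent\emph{Step 4: the spectral score.} By (E4), $\tau(\lambda_{\mathrm{sp}}) \le C\sqrt{L'}$. Suppose that $\lambda_{\mathrm{sp}}(i, j) \le \tau(\lambda_{\mathrm{sp}})$, and let $J = [n] \setminus \{i, j\}$ and $v = \vartheta_i - \vartheta_j$. Then $\|\Pi_J v\| \le C\sqrt{L'}$. Since $2|\ip{\Theta a}{\Xi a}| \le \frac12 \|\Theta a\|^2 + 2\|\Pi \Xi a\|^2$, (E4) and \eqref{eq:form} give an absolute constant $C_1$ such that
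\begin{equation*}
\big|\Phi^J(a) - \|\Theta a\|^2\big| \le \tfrac12 \|\Theta a\|^2 + C_1 N \psi_*^2 \|a\|^2 \quad \text{for all } a \in Z_J.
\end{equation*}
The kernel of $\Theta$ in $Z_J$ has codimension at most $k_0$. By the Courant-Fischer theorem, all eigenvalues of $\Phi^J$ after the $k_0$ largest are at most $C_1 N \psi_*^2$. Thus every $a' \in Z_J$ orthogonal to $V_J$ satisfies
\begin{equation}
\label{eq:residual}
\|\Theta a'\|^2 \le 4 C_1 N \psi_*^2 \|a'\|^2.
\end{equation}
Choose blocks $S, T \subset J$ inside the classes of $i$ and $j$. Write $a_{S,T} = a + a'$ with $a \in V_J$ and $a' \perp V_J$, so that $\|a\|^2, \|a'\|^2 \le 2/N$. Then $y = \X a$ equals $v + e + \zeta$, where $e = -\Theta a'$ and $\zeta = \Xi a$. As $y$ lies in the range of $\Pi_J$, we have $|\ip{v}{y}| \le C\sqrt{L'} \, \|y\|$. By \eqref{eq:residual}, (E4), and \eqref{eq:noise_norm},
\begin{equation*}
\|e\| \le C\psi_*, \qquad |\ip{v}{\zeta}| \le C\sqrt{L'} \, \|v\|, \qquad \sqrt{L'} \, \|\zeta\| \le C\sqrt{L'} \big(\psi_* + \sqrt{d/N}\big) \le C\psi_*^2.
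\end{equation*}
Lemma \ref{lem:witness} gives $\|v\| \le C\psi_*$, and \eqref{eq:final} settles the spectral score.

\medskip\noindent\emph{Step 5: the recursive score.} We show by induction on $h = 0, \ldots, H$ that $\lambda_h^I$ has resolution $\rho_h$ for every $I$ of size $n - 2(H - h)$, where
\begin{equation}
\label{eq:recursion}
\rho_0 = C\psi_1, \qquad \rho_h = \tfrac12 \rho_{h-1} + C\sqrt{H - h + 1} \, \psi_N,
\end{equation}
and $C$ does not depend on $h$. Step 2 gives the case $h = 0$. Let $h \ge 1$ and $\ell = H - h + 1$. By (E5), $\tau(\lambda_h^I) \le C\sqrt{\ell L}$. Suppose that $\lambda_h^I(i, j) \le \tau(\lambda_h^I)$, and let $J = I \setminus \{i, j\}$ and $v = \vartheta_i - \vartheta_j$. The set $J$ is large, of size $n - 2\ell$, and (E5) gives
\begin{equation}
\label{eq:small_v}
|v|_{\cU_h(J)} \le C\sqrt{\ell L}.
\end{equation}

Put $\rho = \rho_{h-1}$, and consider the threshold $\tau = \tau(\lambda_{h-1}^J)$, which is among those used to build $\cL_h(J)$. The family $\cB_\tau$ contains every block of $J$ that lies inside one class. By the induction hypothesis, every $S \in \cB_\tau$ satisfies $r_{kl} \le \rho$ for $k, l \in S$, so
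\begin{equation*}
\frac1N \sum_{k \in S} \|\vartheta_k - \bar\vartheta_S\|^2 = \frac{1}{2N^2} \sum_{k, l \in S} r_{kl}^2 \le \frac{\rho^2}{2}.
\end{equation*}
The average of $512$ centers drawn independently and uniformly from $S$ thus has mean squared distance at most $\rho^2/1024$ from $\bar\vartheta_S$. We may therefore assign to each $S \in \cB_\tau$ a tuple in $[n]^{512}$ whose average center is within $\rho/32$ of $\bar\vartheta_S$.

Since $M > n^{512}$, two terms $T_{b_1}, T_{b_2}$ of the traversal, with $b_1 < b_2$, receive the same tuple. By the choice of $T_{b_2}$ and by \eqref{eq:block}, every $S \in \cB_\tau$ satisfies
\begin{equation*}
\min_{b < b_2} D^J(S, T_b) \le \min_{b < b_2} D^J(T_{b_2}, T_b) \le D^J(T_{b_2}, T_{b_1}) \le \rho/16 + C\psi_N.
\end{equation*}
Apply this to blocks inside the classes of $i$ and $j$, and use \eqref{eq:block} again. We obtain $T, T' \in \cL_h(J)$ such that $\bar\vartheta_T$ and $\bar\vartheta_{T'}$ are within $\rho/16 + C\psi_N$ of $\vartheta_i$ and $\vartheta_j$, respectively. Hence $y = \X a_{T,T'} \in \cU_h(J)$ equals $v + e + \zeta$, where $\zeta = \Xi a_{T,T'}$ and $\|e\| \le \rho/8 + C\psi_N$. By (E1), (E3), and \eqref{eq:noise_norm},
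\begin{equation*}
|\ip{v}{\zeta}| \le C\sqrt{L} \, \|v\|, \qquad \sqrt{L} \, \|\zeta\| \le C\sqrt{L} \big(\psi_N + \sqrt{d/N}\big) \le C\psi_N^2.
\end{equation*}
In view of \eqref{eq:small_v}, Lemma \ref{lem:witness} applies with $\omega = C\sqrt{\ell L}$. It gives $\|v\| \le \rho/2 + C\sqrt{\ell} \, \psi_N$, which completes the induction.

Finally, $2^H \ge N$, so \eqref{eq:recursion} yields
\begin{equation*}
\rho_H \le \frac{C\psi_1}{N} + C\psi_N \sum_{\ell \ge 1} 2^{1 - \ell} \sqrt{\ell} \le C\psi_N.
\end{equation*}
Together with \eqref{eq:final}, this finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Consider the first cloud, and let $N = \lfloor nw/8 \rfloor$. For large $C_0$, we have $N \ge 2$ and $N \ge nw/16$. Each of the following three statements fails with probability at most $\delta/8$.

First, every component of weight at least $w$ contributes at least $nw/2 \ge 4N$ points. Indeed, there are at most $1/w \le n$ such components, and Chernoff's bound gives failure probability at most $n e^{-nw/8}$.

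Second, conditionally on any labels for which the first statement holds,
\begin{equation*}
\max_{i, \ell} \big|\hat r_{i\ell} - \|\theta_{t(i)} - \theta_{t(\ell)}\|\big| \le C\Gamma\kappa.
\end{equation*}
Given the labels, the vectors $\xi_i = X_i - \theta_{t(i)}$ are independent and centered with variance proxy $\Gamma^2$. For denoised distances, the bound is therefore Theorem \ref{thm:denoise}, since $\log(8n/\delta) \le 4L$ and $n/N \le 16/w$. For raw distances, the error is at most $2\max_i \|\xi_i\|$, and Lemma \ref{lem:conc}(a) applies.

Third, by Theorem \ref{thm:uniform} for the measure $\sum_k p_k \delta_{\theta_k}$ on the set of centers,
\begin{equation*}
\max_{\alpha \in [t]} W_1\Big(\frac1n \sum_{\ell=1}^n \delta_{\|\theta_\alpha - \theta_{t(\ell)}\|}, P_\alpha\Big) \le CR\sqrt{\frac{\log(1/\delta)}{n}}.
\end{equation*}

The same statements hold for the second cloud. Moving each atom of a measure by at most $x$ moves the measure by at most $x$ in $W_1$. Thus, with probability at least $1 - \delta$, all shared components appear in the second sample and
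\begin{equation}
\label{eq:deviation}
\max_{i, j} \big|W(i, j) - W_1(P_{t(i)}, Q_{s(j)})\big| \le E := C\Big(R\sqrt{\frac{\log(1/\delta)}{n_0}} + \Gamma\kappa\Big),
\end{equation}
where $C$ does not depend on $C_0$.

We conclude by the comparison used in \cite{hk}. Let $t(i) = \alpha \in [K]$. The measures $P_\alpha$ and $Q_\alpha$ are supported on $[0, R]$ and have a common part of mass $1 - \epsilon$, so $W_1(P_\alpha, Q_\alpha) \le R\epsilon$. There is a $j$ with $s(j) = \alpha$, and it satisfies $W(i, j) \le R\epsilon + E$. Every $j$ with $s(j) \ne \alpha$ satisfies $W(i, j) \ge \Delta - E$. For $C_0 > 2C$, condition \eqref{eq:main} gives $\Delta - E > R\epsilon + E$, and hence $s(\pi(i)) = \alpha$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

We use two standard facts \cite[Chapter 2]{tsybakov}. The Bretagnolle-Huber inequality states that $\int \mathrm{d}P \wedge \mathrm{d}Q \ge \frac12 e^{-\KL(P \| Q)}$. Fano's inequality implies that if $k \ge 2$ equally likely hypotheses $P_j$ satisfy $\KL(P_j \| P_0) \le \Lambda$ for some $P_0$, then any test identifies the true one with probability at most $(\Lambda + \log 2)/\log k$. In the third case below, we randomize the unknown center, as in lower bounds for clustering \cite{ndaoud,chenyang21}.

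\begin{proof}
We treat the three terms of \eqref{eq:lower} in turn.

\medskip\noindent\emph{The outlier term.} Suppose that $\Delta < R\epsilon$, and let $e_1, e_2$ be orthonormal. Take two shared point masses at $\pm a e_1$, each of weight $(1 - \epsilon)/2 \ge w$. Add an outlier point mass of weight $\epsilon$, at $\sqrt{R^2 - a^2} \, e_2$ for $\mu$ and at $0$ for $\nu$. The profiles $P_1$ and $P_2$ have mean at least $R\epsilon$, and every $Q_\beta$ has mean at most $2a$. The separation is thus at least $R\epsilon - 2a$, and the pair belongs to $\cM$ for small $a > 0$.

Exchanging the labels $1$ and $2$ throughout the second sample preserves the law of the labels and both distance matrices. Hence, given $t(1) \in \{1, 2\}$, we have $s(\pi(1)) = t(1)$ with probability at most $1/2$. The probability of error is at least $(1 - \epsilon)/2 > \delta$.

\medskip
In the remaining cases, $\mu = \nu$ and $K = t = s = 2$. The labels and distance matrix of the second sample will be independent of the first sample and its labels. Then $\hat z = (s(\pi(i)))_{i \in [n]}$ is a randomized estimator of $z = (t(i))_{i \in [n]}$ based on the first distance matrix, and $\pi$ is correct exactly when $\hat z = z$.

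\medskip\noindent\emph{The sampling term.} Let $x = \Delta/R \le 1/2$, and suppose that $16nx^2 < \log(1/\delta)$. Take two point masses at distance $R$ with weights $(1 \pm x)/2 \ge w$. Their separation is $Rx = \Delta$. The distance matrix does not distinguish $z$ from the sequence $\bar z$ with the two labels exchanged. The divergence between the laws of $z$ and $\bar z$ is $nx \log\frac{1+x}{1-x} \le 4nx^2$. Therefore
\begin{equation*}
\P(\hat z \ne z) \ge \frac12 \sum_{u \in \{1, 2\}^n} \P(z = u) \wedge \P(\bar z = u) \ge \frac14 e^{-4nx^2} > \frac{\delta^{1/4}}{4} > \delta.
\end{equation*}

\medskip\noindent\emph{The noise term.} Scale so that $\Gamma = 1$, and suppose that $\Delta < \psi(L, nw)/40$. Let $r = 2\Delta \le R$ and $a = r/\sqrt{d}$. Draw $v$ uniformly from $\{-a, a\}^d$, and set
\begin{equation*}
\mu = \nu = (1 - w) \mathcal{N}(0, I_d) + w \mathcal{N}(v, I_d).
\end{equation*}
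The separation is $(1 - 2w) r \ge \Delta$, so all these pairs lie in $\cM$. By rotation invariance, the law of the labels and distance matrix of the second sample does not depend on $v$, which gives the independence claimed above. It suffices to bound the error averaged over $v$, even for estimators that see the points $X_i$ themselves.

For $S \subset [n]$, let $\P_S$ be the law of $(X_1, \ldots, X_n)$, with $v$ integrated out, when $S$ is the set of indices with label $2$. We claim that for $|S| = k$ and $i \notin S$,
\begin{equation}
\label{eq:kl}
\KL(\P_{S \cup \{i\}} \| \P_S) \le \Lambda(k) := r^2 \wedge \frac{(k+1) r^4}{d}.
\end{equation}
The first bound follows from convexity of the divergence. For the second, note that the $d$ coordinates are independent under both laws. Fix one coordinate, and let $\sigma$ be the sign of $v$ there. The observations other than the $i$th have the same law under both measures. Given them, $\sigma$ has mean $B = \tanh(a \Sigma)$, where $\Sigma$ is the sum of the observations in $S$. The $i$th observation is then standard Gaussian under $\P_S$ and a mixture of $\mathcal{N}(\pm a, 1)$ under $\P_{S \cup \{i\}}$. By $\KL \le \log(1 + \chi^2)$, the conditional divergence is at most
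\begin{equation*}
\log(\cosh a^2 + B^2 \sinh a^2) \le a^4/2 + a^2 B^2.
\end{equation*}
For a standard Gaussian $g$, we have $\E B^2 = \E \sigma B = \E \tanh(ka^2 + a\sqrt{k} \, g) \le ka^2$, because $\tanh$ is odd and $1$-Lipschitz. Summing over the coordinates proves \eqref{eq:kl}.

The function $\Lambda$ is nondecreasing and concave. Since $nw \ge 1$ and $10 r < \sqrt{L} \vee (dL/(nw))^{1/4}$, we have $\Lambda(nw) \le L/100$.

Suppose first that $\delta \le n^{-3}$. Reveal all labels but the first, and let $k$ of the revealed labels equal $2$. By the Bretagnolle-Huber and Jensen inequalities, the first label is estimated wrongly with probability at least
\begin{equation*}
\frac{w}{2} \, \E e^{-\Lambda(k)} \ge \frac{w}{2} e^{-\Lambda(nw)} \ge \frac1n e^{-L/100} \ge \delta^{1/3 + 1/75} > \delta.
\end{equation*}

Suppose instead that $\delta > n^{-3}$, so that $L \le 4 \log n$. For a large constant $C$ in the hypothesis, $n \ge 16$, and the number of labels equal to $2$ lies in $[1, n/2]$ with probability at least $3/4$. On this event, hide a uniformly chosen index with label $2$ and reveal the set $S$ of the others. Given $S$, the hidden index is uniform on $[n] \setminus S$. By \eqref{eq:kl} and the Fano and Jensen inequalities, the probability of error is at least
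\begin{equation*}
\frac34 - \frac{\Lambda(nw) + \log 2}{\log(n/2)} \ge \frac34 - \frac{0.04 \log n + \log 2}{\log(n/2)} > \frac14 > \delta. \qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Proposition \ref{prop:raw}}

\begin{proof}
Here $R = \sqrt{d/2}$, $\epsilon = 1/4$, $P_1 = \delta_0$, and $Q_2 = \frac34 \delta_R + \frac14 \delta_0$. Thus $\Delta - R\epsilon = R/2 = \sqrt{d/8}$. With $w = 1/4$ and $\delta = 1/n$, the right side of \eqref{eq:main} is $o(\sqrt{d})$ for each score. Theorem \ref{thm:main} gives the claim about denoised distances.

Each raw squared distance is a sum of $d$ independent terms with bounded sub-exponential norms. By Bernstein's inequality and a union bound, all of them are within $o(d)$ of their means given the labels, with probability tending to one. In the first cloud, this mean is $2d$ for two shared points and $d$ for a shared point and an outlier. In the second cloud, it is $d$ for two outliers and $2d$ for every other pair of distinct points. The proportions of the labels also converge.

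Divide all distances by $\sqrt{d}$. The profiles of the shared points of the first cloud and of the outliers of the second then converge to $\frac34 \delta_{\sqrt2} + \frac14 \delta_1$, uniformly in $W_1$ and in probability. The profiles of the shared points of the second cloud converge to $\delta_{\sqrt2}$. The two limits differ, so with probability tending to one, every shared point is matched to an outlier.
\end{proof}

\subsection{Proof of Proposition \ref{prop:light}}

\begin{proof}
All components have variance proxy $1$, and $R = 2\sqrt{d}$, $\epsilon = 1/4$, $P_1 = \delta_0$. Since $\sum_k q_k \eta_k = 0$, Jensen's inequality gives $W_1(P_1, Q_\beta) = \sum_k q_k \|\eta_\beta - \eta_k\| \ge \sqrt{d}$ for $\beta \ne 1$. Hence $\Delta - R\epsilon \ge \sqrt{d}/2$.

Each $Y_j$ has law $\mu_1$ whether or not $s(j) = 1$. The indicators of $s(j) = 1$ are therefore independent of all the points and of $t(1)$. It follows that $\P(t(1) = 1, \, s(\pi(1)) \ne 1) = \frac34 \cdot \frac14$.
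\end{proof}

\section{Lemmas}
\label{sec:lemmas}

The first lemma collects standard consequences of covering and decoupling arguments \cite[Chapters 4 and 6]{vershynin}. We prove it to make clear that the coordinates may be dependent. The second is the deterministic estimate used for all three scores.

\begin{lemma}
\label{lem:conc}
Let $\Xi \in \R^{d \times n}$ have independent centered columns $\xi_i$ with variance proxy $1$, and let $U(a) = \sum_{i \ne j} a_i a_j \ip{\xi_i}{\xi_j}$. Fix $u \ge 1$ and an orthogonal projection $\Pi$ of rank at most $k$. Each of the following holds with probability at least $1 - 2e^{-u}$.
\begin{itemize}
\item[(a)] For a fixed $a \in \R^n$, $\|\Pi \Xi a\| \le C\sqrt{k + u} \, \|a\|$.
\item[(b)] For a fixed $a \in \R^n$, $|U(a)| \le C(\sqrt{du} + u) \|a\|^2$.
\item[(c)] Both bounds hold for all $a \in \R^n$ at once, with $u + n$ in place of $u$ on the right.
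\end{itemize}
\end{lemma}

\begin{proof}
Let $\|a\| = 1$, so that $\Xi a$ has variance proxy $1$. The unit sphere of the range of $\Pi$ has a $1/2$-net of size at most $5^k$. The norm $\|\Pi \Xi a\|$ is at most twice the largest inner product of $\Xi a$ with a point of this net. A union bound proves (a).

For (b), let $A$ be a uniformly random subset of $[n]$, and put $V = \sum_{i \in A} a_i \xi_i$ and $V' = \sum_{i \notin A} a_i \xi_i$. Then $U(a) = 4 \E_A \ip{V}{V'}$. Given $A$, the vectors $V$ and $V'$ are independent with variance proxy $1$. For an independent $g \sim \mathcal{N}(0, I_d)$ and $|x| \le 1/2$,
\begin{equation*}
\E e^{x \ip{V}{V'}} \le \E e^{x^2 \|V'\|^2/2} = \E e^{x \ip{g}{V'}} \le \E e^{x^2 \|g\|^2/2} = (1 - x^2)^{-d/2} \le e^{dx^2}.
\end{equation*}
By Jensen's inequality, $\E e^{x U(a)} \le e^{16 d x^2}$ for $|x| \le 1/8$. Chernoff's bound with $|x| = \frac18 \wedge \sqrt{u/d}$ proves (b).

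For (c), apply (a) and (b), with $u + 3n$ in place of $u$, on a $1/4$-net of the unit sphere of $\R^n$ of size at most $9^n$. The operator norm of a linear map or of a symmetric quadratic form is at most twice its largest magnitude on such a net.
\end{proof}

\begin{lemma}
\label{lem:witness}
Let $y = v + e + \zeta$ in $\R^d$, and let $\omega \ge 0$. If $|\ip{v}{\zeta}| \le \omega \|v\|$ and $|\ip{v}{y}| \le \omega \|y\|$, then
\begin{equation*}
\|v\| \le \max\big\{4\|e\|, \; 5\omega, \; 2\sqrt{\omega \|\zeta\|}\big\}.
\end{equation*}
\end{lemma}

\begin{proof}
Suppose that $r = \|v\|$ exceeds both $4\|e\|$ and $5\omega$. Then $\ip{v}{y} \ge r^2 - r^2/4 - r^2/5 \ge r^2/2$. On the other hand, $\omega \|y\| \le \frac54 \omega r + \omega \|\zeta\| \le r^2/4 + \omega \|\zeta\|$. Hence $r^2 \le 4\omega \|\zeta\|$.
\end{proof}

\section{Extensions}
\label{sec:extensions}

\subsection{Extension of Theorem \ref{thm:main}: Detecting the Outliers}

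The thresholding result of \cite[Appendix C.2]{hk} carries over at the improved rate. Suppose that \eqref{eq:main} holds with $\Delta$ replaced by
\begin{equation*}
\Delta' = \Delta \wedge \min_{\alpha \in [t] \setminus [K], \; \beta \in [s]} W_1(P_\alpha, Q_\beta).
\end{equation*}
On the event in the proof of Theorem \ref{thm:main}, the bound \eqref{eq:deviation} gives $W(i, \pi(i)) \le R\epsilon + E$ when $t(i) \in [K]$, and $W(i, \pi(i)) \ge \Delta' - E$ otherwise. Any threshold strictly between these two values identifies the outliers of the first cloud exactly.

\subsection{Extension of Theorem \ref{thm:main}: Remote Outliers}

A single remote component can make $R$ very large. To limit its influence, fix $b > 0$ and apply $\varphi(r) = b(1 - e^{-r/b})$ to the inputs of Algorithm \ref{alg:match}. The function $\varphi$ is increasing, concave, and zero at zero, so $\varphi(\|x - y\|)$ is a metric of diameter at most $b$. It has negative type because $e^{-\|x - y\|/b}$ is a positive definite kernel \cite{schoenberg}, so Theorem \ref{thm:uniform} applies. As $\varphi$ is $1$-Lipschitz, it does not increase the denoising error. The proof of Theorem \ref{thm:main} therefore gives the same conclusion with $b$ in place of $R$, and with $\Delta$ computed from the images of $P_\alpha$ and $Q_\beta$ under $\varphi$.

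\begin{thebibliography}{99}
\small

\bibitem{boedihardjo} M.~T. Boedihardjo. Sharp bounds for max-sliced Wasserstein distances. arXiv:2403.00666, 2024.

\bibitem{pecok} F.~Bunea, C.~Giraud, M.~Royer, and N.~Verzelen. PECOK: a convex optimization approach to variable clustering. arXiv:1606.05100, 2016.

\bibitem{chenyang26} J.~Chen and Y.~Yang. Sharp partial recovery guarantees in high-dimensional Gaussian mixture models with a growing number of components. arXiv:2612.33677, 2026.

\bibitem{chenyang21} X.~Chen and Y.~Yang. Cutoff for exact recovery of Gaussian mixture models. \emph{IEEE Transactions on Information Theory}, 67, 2021.

\bibitem{collier} O.~Collier and A.~S. Dalalyan. Minimax rates in permutation estimation for feature matching. \emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem{dubey} P.~Dubey, Y.~Chen, and H.-G. M\"uller. Metric statistics: exploration and inference for random objects with distance profiles. \emph{Annals of Statistics}, 52, 2024.

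\bibitem{egv} B.~Even, C.~Giraud, and N.~Verzelen. Computation-information gap in high-dimensional clustering. arXiv:2402.18378, 2024.

\bibitem{galstyan} T.~Galstyan, A.~Minasyan, and A.~S. Dalalyan. Optimal detection of the feature matching map in presence of noise and outliers. \emph{Electronic Journal of Statistics}, 16, 2022.

\bibitem{gv} C.~Giraud and N.~Verzelen. Partial recovery bounds for clustering with the relaxed $K$-means. \emph{Mathematical Statistics and Learning}, 1, 2018.

\bibitem{gong} X.~Gong, S.~Nietert, and Z.~Goldfeld. Robust alignment via partial Gromov-Wasserstein distances. arXiv:2506.21507, 2025.

\bibitem{gonzalez} T.~F. Gonzalez. Clustering to minimize the maximum intercluster distance. \emph{Theoretical Computer Science}, 38, 1985.

\bibitem{hk} Y.~Hur and Y.~Khoo. Robust point matching with distance profiles. arXiv:2312.12641, 2023.

\bibitem{hkw} Y.~Hur, Y.~Khoo, and J.~Wang. Distance profile distance hierarchy for Gromov-Wasserstein. arXiv:2612.37398, 2026.

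\bibitem{landa} K.~Li, Y.~Kluger, and B.~Landa. Euclidean distance deflation under high-dimensional heteroskedastic noise. arXiv preprint, 2025.

\bibitem{memoli} F.~M\'emoli. Gromov-Wasserstein distances and the metric approach to object matching. \emph{Foundations of Computational Mathematics}, 11, 2011.

\bibitem{ndaoud} M.~Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. \emph{Annals of Statistics}, 50, 2022.

\bibitem{nsx} X.~Niu, T.~Schramm, and J.~Xu. High-dimensional Procrustes matching via tree counts. arXiv:2607.08538, 2026.

\bibitem{pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{royer} M.~Royer. Adaptive clustering through semidefinite programming. arXiv:1705.06615, 2017.

\bibitem{schoenberg} I.~J. Schoenberg. Metric spaces and positive definite functions. \emph{Transactions of the American Mathematical Society}, 44, 1938.

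\bibitem{tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{vw} S.~Vempala and G.~Wang. A spectral algorithm for learning mixture models. \emph{Journal of Computer and System Sciences}, 68, 2004.

\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{wwxy} H.~Wang, Y.~Wu, J.~Xu, and I.~Yolou. Random graph matching in geometric models: the case of complete graphs. In \emph{Conference on Learning Theory}, 2022.

\bibitem{zlz} Y.~Zhang, E.~Levina, and J.~Zhu. Estimating network edge probabilities by neighbourhood smoothing. \emph{Biometrika}, 104, 2017.

\end{thebibliography}

\end{document}
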